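# A Linear Upper Bound on the Number of Edges of Potential Minimizers in Undirected Network Design Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The players of a network design game connect their terminals by paths and split the cost of each edge evenly among its users. In an undirected graph some social optimum is a forest, while a Nash equilibrium may use quadratically many edges. A good equilibrium is usually selected by minimizing the potential function, and the cost of such minimizers has been studied at length. We ask how far they are from being forests. We show that, for positive edge costs, the network of any potential minimizer is a union of at most 650 forests, whatever the graph and the number of players. Two forests do not always suffice. The edges with at least $k$ users outnumber a spanning forest of them by a factor of at most $1+O(1/H_k)$, which is tight for every $k$. The method also applies to optimal undirected networks in which an edge with $k$ users costs $c_ek^\alpha$, $0<\alpha<1$. Their largest possible density is $\exp(\Theta(\alpha/(1-\alpha)))$.

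## 1 Introduction

The network design game of Anshelevich et al. [1] models the construction of a network by selfish agents. Each of $n$ players selects a path between her two terminals in an edge-weighted graph $G=(V,E)$, and the users of an edge pay equal parts of its cost. An outcome is a Nash equilibrium if no player gains by selecting another path. The *price of stability* compares the cheapest equilibrium with a social optimum.

The game has an exact potential function [15], whose global minimizers are equilibria. They cost at most $H_n$ times the optimum, where $H_n$ is the $n$-th harmonic number [1]. For undirected graphs this was improved by Disser et al. [8], and then to $H_{n/2}+o(1)$ by Mamageishvili, Mihalák and Montemezzani [13]. Recently Mamageishvili [12] obtained $O((\log\log n)^2)$, and $O(\log\log n)$ for a common target. All of these bounds concern potential minimizers, which can cost $\Omega(\sqrt{\log\log n})$ times the optimum [11]. If there is a common target and every other vertex is a source, the price of stability is constant [5].

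The analysis in [13] has an asymmetry. It uses the shape of the optimum throughout, with separate cases for a tree and for a disconnected forest, but it uses nothing about the shape of the minimizer. This suggests a question: *how far from a forest can a potential minimizer be?*

Equilibria in general can be very far. Take a complete bipartite graph with unit costs and one player for the two ends of each edge. If everybody uses her own edge, we get a strict equilibrium with $|V|^2/4$ edges. On a 4-cycle, the same game has no acyclic equilibrium at all. For minimizers, the only relevant restriction we know of is that two paths agree between any two common vertices, the single path property of branched transport [3]. The counting argument of Coppersmith and Elkin [7] for such path systems gives $O(|V|+n\sqrt{|V|})$ edges, but the property does not exclude even a complete graph. The same question arises for Gilbert's networks [10], in which an edge with $k$ users costs $c_ek^\alpha$. With many commodities these can contain cycles [6], and we know of no earlier linear bound on their size in arbitrary graphs.

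In this paper we show that every potential minimizer of an undirected game with positive costs is a union of at most 650 forests. Hence every undirected game has an equilibrium with $O(|V|)$ edges. Heavily used edges are much closer to a single forest, and we find the exact order of their excess. We also determine, up to constants in the exponent, the largest density of Gilbert's networks for every $\alpha\in(0,1)$. Our results do not change the general bound on the price of stability. They do make it constant when every vertex is a terminal and the edge costs lie within a constant factor of each other.

As in [4, 13, 12], we compare the minimizer with several specially chosen profiles and add up the resulting inequalities. Our profiles make no use of the optimum. They close many edges of the minimizer at once and send their users along detours. The difficulty is that costs and loads vary over arbitrarily many scales. We remove both from the problem by ordering the edges suitably and integrating over a threshold. What remains is a statement about ordered graphs, which we prove by adapting the clustering of Baswana and Sen [2].

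## 2 Preliminaries

A *Shapley network design game* consists of a finite undirected graph $G=(V,E)$, possibly with parallel edges, costs $c_e>0$, and $n$ players. Player $i$ has distinct terminals $s_i,t_i$ and chooses an $s_i$-$t_i$ path $P_i$. In a profile $P=(P_1,\dots,P_n)$, the *load* $k_e(P)$ is the number of paths containing $e$. The *network* $E(P)$ is the set of edges with positive load. Player $i$ pays $\sum_{e\in P_i}c_e/k_e(P)$, and the social cost is $\sum_{e\in E(P)}c_e$. The potential is
$$\Phi(P)=\sum_{e\in E}c_eH_{k_e(P)},\qquad H_0=0 .$$
A *potential minimizer* is a global minimizer of $\Phi$.

If zero costs are allowed, we may replace them by a small positive number. As there are finitely many profiles, a minimizer of the perturbed potential also minimizes the original one. Theorems 3.1 and 3.2 then hold for at least one minimizer.

For a set $F$ of edges, $|F|$ is its cardinality and $\nu(F)$ is the number of vertices it touches. Let $r(F)$ be the number of edges in a spanning forest of $F$, and let $\mu(F)=|F|-r(F)$. Note that $\nu(F)\le 2r(F)$. By the theorem of Nash-Williams [14], $F$ is a union of $a$ forests if and only if $|F'|\le a(\nu(F')-1)$ for all nonempty $F'\subseteq F$. A *junction* of a profile is a non-terminal vertex of degree at least three in its network.

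It is convenient to work with a more general objective
$$\Psi(P)=\sum_{e\in E}\varphi_e(k_e(P)),$$
where each $\varphi_e$ is nondecreasing, $\varphi_e(0)=0$ and $\varphi_e(1)>0$. From now on $N$ is a minimizer of $\Psi$, and we write $k_e=k_e(N)$ and $a_e=\varphi_e(k_e)$. For $0\le\alpha<1$ let
$$g_\alpha(z)=\int_0^z(1+s)^{\alpha-1}\,ds .$$
We call $F\subseteq E(N)$ *$(\alpha,\eta)$-tame* if
$$\varphi_e(k_e+x)-\varphi_e(k_e)\le \eta\, a_e\, g_\alpha(x/k_e)\qquad\text{for all }e\in F\text{ and all integers }x\ge0. \tag{1}$$
We have $H_{j+x}-H_j\le\ln(1+x/j)=g_0(x/j)$. So for $\Psi=\Phi$, *every set of edges with loads at least $k$ is $(0,1/H_k)$-tame.*

The following exchange argument is standard.

**Lemma 2.1.** *Suppose that every $\varphi_e$ is strictly concave. If two paths of $N$ both visit $u$ and $w$, they coincide between $u$ and $w$. In particular, $E(N)$ has no parallel edges, and if $uw\in E(N)$, then every player with terminals $u,w$ uses just this edge.*

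*Proof.* Suppose the two subpaths $A$ and $B$ differ, and let $d=\mathbf 1_B-\mathbf 1_A\neq0$. Let the first player use $B$ in place of $A$ and shorten her walk to a path. This gives a profile $N'$ with loads at most $k_e+d_e$. The opposite exchange gives a profile $N''$ with loads at most $k_e-d_e$. Strict concavity yields $\Psi(N')+\Psi(N'')<2\Psi(N)$, a contradiction. ∎

## 3 The linear upper bound

Our main results are the following two theorems. We make no attempt to optimize the constants.

**Theorem 3.1.** *The network of every potential minimizer of a Shapley network design game is a union of at most $650$ forests.*

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. If every edge of $F$ is used by at least $k\geq 1$ players in a potential minimizer, then*
$$|F|\le\Big(1+\frac{C}{H_k}\Big)\,r(F).$$

The proof has three parts. We first show that if many edges of $N$ can be bypassed, then the bypasses must be congested. We then construct bypasses of low congestion in every dense graph, which proves Theorem 3.1. Finally we extend the construction to graphs that are only slightly denser than a forest, which proves Theorem 3.2.

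We use the following notation. Put $\gamma=(1+\alpha)/2$, so that $\gamma=1/2$ for the potential $\Phi$. Let $D$ be a multigraph, possibly with loops, whose edges are linearly ordered. A *detour* for an edge $f$ is a walk between the ends of $f$ all of whose edges strictly precede $f$. A *detour system* consists of a set $K$ of *kept* edges and, for every edge $f\notin K$, a detour $Q_f$ that uses only kept edges.

The *moment* of a family of walks is
$$S=\sum_e y_e^{\gamma},$$
where $y_e$ is the number of walks of the family that contain $e$. Since $(x+y)^\gamma\le x^\gamma+y^\gamma$, the moment of a union of families is at most the sum of their moments.

### 3.1 Rerouting along detours

The first lemma is the only place in the upper bounds where $N$ is compared with other profiles, apart from Lemma 2.1. Neither costs nor loads appear in its conclusion.

**Lemma 3.3.** *Let $F$ be $(\alpha,\eta)$-tame, and order its edges by nondecreasing $a_e/k_e^\gamma$. Then every detour system of $F$, with kept set $K$ and moment $S$, satisfies*
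$$|F\setminus K|\le(1+\gamma)\,\eta\, S. \tag{2}$$

*Proof.* Write $g=g_\alpha$. For $t>0$ let $R_t=\{f\in F\setminus K: a_f\le t\}$. Define a profile $P^t$ as follows. Every player replaces each edge $f\in R_t$ of her path by $Q_f$, and then shortens the resulting walk to a path.

In $P^t$ the edges of $R_t$ are unused. An edge $e\in K$ gains at most
$$x_e(t)=\sum_{f\in R_t:\ e\in Q_f}k_f$$
users, and no other edge gains any. From $\Psi(N)\le\Psi(P^t)$ and (1) we obtain
$$\sum_{f\in R_t}a_f\le\eta\sum_{e\in K}a_e\,g\big(x_e(t)/k_e\big).$$
Multiply by $t^{-2}$ and integrate over $t>0$. Every $f\in F\setminus K$ contributes $a_f\int_{a_f}^\infty t^{-2}dt=1$ to the left-hand side. It therefore suffices to show, for each $e\in K$ with $y:=y_e\ge1$, that
$$I:=a_e\int_0^\infty g\big(x_e(t)/k_e\big)\frac{dt}{t^2}\le(1+\gamma)\,y^\gamma. \tag{3}$$

For each of the $y$ edges $f$ with $e\in Q_f$, let $b_f=a_f/a_e$. Since $e$ precedes $f$, we have $k_f/k_e\le b_f^{1/\gamma}$. Substituting $t=a_eu$ gives
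$$I\le\int_0^\infty g(z(u))\frac{du}{u^2},\qquad z(u)=\sum_{f:\ b_f\le u}b_f^{1/\gamma}.$$
We bound the concave function $g$ by its tangent at the point $B(u)=(yu^{1/\gamma})^{1/2}$. For all $z\geq 0$ and $B>0$,
$$g(z)\le g'(B)\,z+\big(g(B)-Bg'(B)\big)\le B^{\alpha-1}z+(1-\alpha)\int_0^Bs(1+s)^{\alpha-2}ds .$$
We have $B(u)^{\alpha-1}=y^{\gamma-1}u^{1-1/\gamma}$, so the first term contributes
$$y^{\gamma-1}\sum_f b_f^{1/\gamma}\int_{b_f}^\infty u^{-1-1/\gamma}du=\gamma\, y^\gamma .$$
For the second term, note that $B(u)\ge s$ exactly when $u\ge(s^2/y)^\gamma$. Exchanging the integrals and using $1-2\gamma=-\alpha$, its contribution is
$$(1-\alpha)\,y^\gamma\int_0^\infty s^{-\alpha}(1+s)^{\alpha-2}ds=y^\gamma\Big[\Big(\frac{s}{1+s}\Big)^{1-\alpha}\Big]_0^\infty=y^\gamma .$$
This proves (3). ∎

We will build detours in a contracted graph. The next lemma transfers them back.

**Lemma 3.4.** *Let $T$ and $B$ be disjoint edge sets of an ordered multigraph. Suppose that every end $u$ of an edge of $B$ is joined to a vertex $\pi(u)$ by a path $W_u\subseteq T$ with at most $\ell$ edges, all of which precede every edge of $B$ at $u$. Let $D'$ arise from $B$ by moving each end $u$ to $\pi(u)$.*

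*If $D'$ has a detour system with kept set $K'$ and moment $S'$, then the edges of $B\setminus K'$ have detours in $T\cup K'$ of moment at most*
$$\sum_{e\in T}d_e^\gamma+(2\ell+1)S',$$
*where the $d_e$ are nonnegative integers with sum at most $2\ell|B|$.*

*Proof.* For $b=uw\in B$, let $\hat b$ be the walk from $\pi(u)$ to $\pi(w)$ formed by $W_u$, $b$ and $W_w$. It has at most $2\ell+1$ edges, and none of them comes after $b$.

Let $f=uw\in B\setminus K'$. Follow $W_u$, then the detour of $f$ in $D'$ with each edge $b$ replaced by $\hat b$, and then $W_w$ backwards. This is a detour for $f$ in $T\cup K'$.

Let $d_e$ count the edges $uw\in B$ with $e\in W_u\cup W_w$. Let $y'_b$ count the detours in $D'$ that contain $b$. The number of new detours containing $e$ is at most $d_e+\sum_{b\in K':\,e\in\hat b}y'_b$. Raise this to the power $\gamma$, use subadditivity, and sum over $e$. ∎

### 3.2 Case of arbitrary loads

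Put $A=6^{1/(1-\gamma)}$.

**Lemma 3.5.** *Every ordered multigraph with $\nu$ vertices and $m$ edges has a random detour system with*
$$\mathbb E|K|\le A\nu\qquad\text{and}\qquad \mathbb E\,S\le16\,m^\gamma\nu^{1-\gamma}.$$

*Proof.* Let $p=1/A$. We construct multigraphs $D_0,D_1,\dots$ on vertex sets $V_0\supseteq V_1\supseteq\cdots$, where $D_0$ is the given multigraph. Given $D_i$, put each vertex of $V_i$ into $V_{i+1}$ independently with probability $p$.

Call an edge of $D_i$ *primary* if it is not a loop and is the earliest edge between its two ends. Every $u\in V_i\setminus V_{i+1}$ scans its primary edges in order and keeps them. It stops after keeping one that leads to $V_{i+1}$, or when none is left. In the first case, call that edge $\sigma_u$ and its other end $\pi(u)$. For $u\in V_{i+1}$ put $\pi(u)=u$.

Let $K_i$ be the set of edges kept in this round. The primary edges at a vertex lead to distinct vertices, so a scan has expected length at most $1/p$. Hence
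$$\mathbb E|V_i|=p^i\nu,\qquad \mathbb E|K_i|\le(1-p)p^{i-1}\nu. \tag{4}$$

Loops receive the empty detour. An edge outside $K_i$ that is parallel to an edge of $K_i$ receives that edge as its detour. These detours have at most $m$ edges in total, all in $K_i$. By concavity their moment is at most $m^\gamma|K_i|^{1-\gamma}$.

Let $B$ consist of the remaining edges of $D_i$ outside $K_i$. Suppose that $f\in B$ has an end $u\notin V_{i+1}$. The primary edge with the same ends as $f$ was not kept, so the scan of $u$ stopped before reaching it. Thus $\sigma_u$ exists and precedes $f$. Lemma 3.4 therefore applies with $\ell=1$ and $T$ the set of edges $\sigma_u$, where $W_u$ is empty for $u\in V_{i+1}$. Let $D_{i+1}$ be the resulting multigraph on $V_{i+1}$.

With probability one some $V_{i+1}$ is empty. Then $B$ is empty and the process stops. Going backwards with Lemma 3.4, we obtain a detour system of each $D_i$ with kept set $\bigcup_{j\ge i}K_j$. Since $|T|\le|V_i|$, its moment $S_i$ satisfies
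$$S_i\le m^\gamma|K_i|^{1-\gamma}+(2m)^\gamma|V_i|^{1-\gamma}+3S_{i+1}.$$
Summing (4) gives $\mathbb E|K|\le\nu/p$. By (4), Jensen's inequality and $p^{1-\gamma}=1/6$,
$$\mathbb E\,S_0\le m^\gamma\nu^{1-\gamma}\sum_{i\ge0}3^i\,6^{-i}(6+2)=16\,m^\gamma\nu^{1-\gamma}.\qquad ∎$$

**Lemma 3.6.** *If $F$ is $(\alpha,1)$-tame, then $|F|\le38^{2/(1-\alpha)}\,\nu(F)$. If $\alpha=0$, then $|F|\le646\,\nu(F)$.*

*Proof.* Assume $F\neq\emptyset$ and let $x=|F|/\nu(F)$. Apply (2) to the system of Lemma 3.5 and take expectations. This gives
$$x\le A+16(1+\gamma)\,x^\gamma. \tag{5}$$
If $x^{1-\gamma}>38$, then $A/x=(6/x^{1-\gamma})^{1/(1-\gamma)}<6/38$ and $16(1+\gamma)x^{\gamma-1}<32/38$. This contradicts (5), so $x\le38^{1/(1-\gamma)}=38^{2/(1-\alpha)}$.

For $\alpha=0$, inequality (5) reads $x\le36+24\sqrt x$. Hence $x\le(12+\sqrt{180})^2<646$. ∎

*Proof of Theorem 3.1.* Every nonempty $F\subseteq E(N)$ is $(0,1)$-tame, and it has no parallel edges by Lemma 2.1. Let $\nu=\nu(F)$. If $\nu\le1300$, then $|F|\le\nu(\nu-1)/2\le650(\nu-1)$. Otherwise $|F|\le646\nu\le650(\nu-1)$ by Lemma 3.6. The theorem of Nash-Williams completes the proof. ∎

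**Corollary 3.7.** *If every vertex is a terminal and all costs lie in $[1,W]$, then the price of stability is at most $1292\,W$.*

*Proof.* A potential minimizer costs at most $646W|V|$ by Lemma 3.6. Every profile touches all vertices, and so costs at least $|V|/2$. ∎

### 3.3 Case of large loads

Lemma 3.5 says nothing about graphs with fewer than $A\nu$ edges. For these we first contract subtrees until the graph becomes dense.

**Lemma 3.8.** *There is an absolute constant $C_0$ such that every $(\alpha,\eta)$-tame set $F$ with $\alpha\le1/2$ and $\eta\le1$ satisfies $\mu(F)\le C_0\,\eta\,\nu(F)$.*

*Proof.* Both sides are additive over components, so let $F$ be connected. Write $\nu=\nu(F)$ and $\mu=\mu(F)$, and assume $\mu>0$. Put $L=\lceil4A\nu/\mu\rceil$. We have $A\le6^4$, and $\mu\le38^4\nu$ by Lemma 3.6. Therefore
$$L\mu\le4A\nu+\mu\le(4\cdot6^4+38^4)\,\nu. \tag{6}$$

We grow a forest $T$ from isolated vertices, processing the edges in the order of Lemma 3.3. A component is *large* if it has at least $L$ vertices, and *small* otherwise. When a component first becomes large it receives an arbitrary root, which it retains from then on. For the current edge $f$ there are three possibilities.

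- The ends of $f$ lie in different components, at least one of them small. We add $f$ to $T$.
- The ends lie in the same small component. We call $f$ *short*. The path between its ends in $T$ is a detour with fewer than $L$ edges.
- Both ends lie in large components, equal or not. We call $f$ *long*.

Two large components never merge. Since $F$ is connected, in the end either $T$ is a single small tree or all its components are large. So $T$ has at most $\max(1,\nu/L)$ components. As $\nu/L\le\mu$, the number of edges outside $T$ is between $\mu$ and $2\mu$.

Let $B$ be the set of long edges. If $B$ is empty, put $K'=\emptyset$ and $S'=0$. Otherwise all components of $T$ are large. Mark their roots. Also mark all vertices whose depth is congruent to $j$ modulo $L$, where $j$ is chosen so that there are at most $\nu/L$ such vertices. The number of marked vertices is at most $2\nu/L\le\mu/(2A)$.

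Let $\pi(u)$ be the first marked vertex on the path from $u$ to its root. Let $W_u$ be the part of this path up to $\pi(u)$. It has at most $L-1$ edges. When a long edge at $u$ was processed, the whole path from $u$ to its root was already in $T$. Hence the edges of $W_u$ precede all long edges at $u$, and Lemma 3.4 applies with $\ell=L-1$.

The resulting multigraph $D'$ has at most $\mu/(2A)$ vertices and at most $2\mu$ edges. Lemma 3.5 gives a detour system of $D'$ with $\mathbb E|K'|\le\mu/2$ and $\mathbb E\,S'\le32\mu$.

Together with the detours of the short edges, we obtain a detour system of $F$ with $K=T\cup K'$. Using $d^\gamma\le d$ for nonnegative integers $d$, we get
$$\mathbb E|F\setminus K|\ge\mu/2,\qquad \mathbb E\,S\le2L\cdot2\mu+2L\cdot32\mu=68L\mu .$$
Now (2) yields $\mu\le272\,\eta L\mu$, and (6) finishes the proof. ∎

*Proof of Theorem 3.2.* The set $F$ is $(0,1/H_k)$-tame and $\nu(F)\le2r(F)$. Apply Lemma 3.8 and take $C=2C_0$. ∎

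When all loads are large, we can even replace the number of vertices by the number of terminals.

**Corollary 3.9.** *Consider a game with $\tau$ distinct terminal vertices in which each terminal pair is shared by at least $k$ players, where $H_k\ge4C_0$. Every potential minimizer has at most $(1+8C_0/H_k)\,\tau$ junctions.*

*Proof.* By Lemma 2.1, players with the same terminals use the same path, so all positive loads are at least $k$. Delete the unused edges. Replace every maximal path whose inner vertices are non-terminals of degree two by one edge of the same total cost. No loop arises, because strategies are simple paths. The profile remains a potential minimizer.

Let $F$ be the new network, let $b$ be the number of junctions, and put $\mu=\mu(F)$ and $\eta=1/H_k$. Then $\nu(F)=b+\tau$. Counting degrees gives $3b+\tau\le2|F|\le2(b+\tau+\mu)$, so $b\le\tau+2\mu$. By Lemma 3.8, $\mu\le2C_0\eta(\tau+\mu)$. Since $C_0\eta\le1/4$, it follows that $\mu\le4C_0\eta\tau$. ∎

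## 4 Lower bounds

In this section all edges have cost one, and the terminals of every player are the ends of an edge, which we call her own edge. In the *direct* profile each player uses just her own edge.

**Theorem 4.1.** *Let $G$ be 4-regular with girth at least 9, with one player for each edge. Then the direct profile is the unique potential minimizer.*

Regular graphs of arbitrarily large girth exist [9]. A 4-regular graph has $2|V|$ edges, so the constant of Theorem 3.1 cannot be lowered to two. Moreover, a graph of minimum degree at least three and large enough girth has any prescribed complete graph as a minor [16]. So no excluded minor explains the sparsity of potential minimizers.

*Proof.* Let $N$ be a minimizer, $K=E(N)$ and $R=E\setminus K$. By Lemma 2.1, the owner of an edge of $K$ uses just that edge. It suffices to show that $R$ is empty.

Let $y_e$ count the owners of edges of $R$ that use $e$. Put $h(y)=H_{y+1}-1$, extended linearly between integers. This function is increasing and concave, with $h(0)=0$, and
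$$\Phi(N)=|K|+\sum_{e\in K}h(y_e).$$

The owner of $f\in R$ uses a path with at least 8 edges. For each end $u$ of $f$ and each $j\in\{1,2,3,4\}$, consider the walk that enters $u$ along $f$ and continues along the first $j$ edges of this path, seen from $u$. Call it a *trace*, and give it weight $\lambda_j=1/(2\cdot3^j)$.

Fix $e\in K$. Each owner has at most one trace ending with $e$, so there are at most $y_e$ such traces. Start a random non-backtracking walk by traversing $e$ in a uniformly random direction. It begins with the reverse of a given trace with probability equal to the weight of that trace. These events are disjoint, because a reversed trace stops at its first edge in $R$. Thus the weights of the traces ending with $e$ sum to at most one. By Jensen's inequality, with the unused weight placed at zero,
$$\sum_{\text{traces ending with }e}\lambda\,h(1/\lambda)\le h(y_e),$$
where $\lambda$ denotes the weight of the trace.

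Suppose that $R\ne\emptyset$. Summing over $e$ gives
$$\sum_{e\in K}h(y_e)\ge2|R|\sum_{j=1}^4\frac{h(2\cdot3^j)}{2\cdot3^j}\ge2|R|\Big(\frac{1.59}{6}+\frac{2.54}{18}+\frac{3.59}{54}+\frac{4.67}{162}\Big)>|R| .$$
Then $\Phi(N)$ exceeds $|E|$, the potential of the direct profile. This is a contradiction. ∎

The next example shows that Theorem 3.2 is tight up to the value of $C$.

**Theorem 4.2.** *For every $k\ge1$ there is a game whose unique potential minimizer has a network $F$ with all loads equal to $k$ and $|F|\ge\big(1+\frac1{3H_k}\big)r(F)$.*

*Proof.* Take a cycle of length $L=\lfloor2H_k\rfloor+2$ with $k$ players for each edge. Suppose a minimizer leaves an edge unused. Then its owners go around the cycle and all other players use their own edges. As $L-1>2H_k$, the potential is
$$(L-1)H_{2k}\ge(L-1)\big(H_k+\tfrac12\big)>LH_k ,$$
which exceeds that of the direct profile. So all edges are used, and the minimizer is direct by Lemma 2.1. Finally, $|F|/r(F)=1+1/(L-1)$ and $L-1\le3H_k$. ∎

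## 5 Other economies of scale

Suppose that an edge with $k\geq 1$ users costs $c_e(k)>0$, shared equally, and that $c_e(k)/k^\alpha$ is nonincreasing for some $\alpha\in[0,1)$. The potential of this game has $\varphi_e(k)=\sum_{j\le k}c_e(j)/j$. We have $\varphi_e(k)\ge c_e(k)$, and
$$\varphi_e(k+x)-\varphi_e(k)\le c_e(k)\,k^{-\alpha}\int_k^{k+x}s^{\alpha-1}ds=c_e(k)\,g_\alpha(x/k).$$
So Lemma 3.6 applies, and every potential minimizer has at most $38^{2/(1-\alpha)}|V|$ edges.

We now turn to Gilbert's objective $\varphi_e(k)=c_ek^\alpha$, with $0<\alpha<1$ and $c_e>0$. Let $\delta(\alpha)$ be the supremum of $|F|/r(F)$ over all undirected instances, all minimizers $N$ and all nonempty $F\subseteq E(N)$.

**Theorem 5.1.** *Uniformly for $0<\alpha<1$, we have $\ln\delta(\alpha)=\Theta\big(\frac{\alpha}{1-\alpha}\big)$.*

*Proof.* Since $(1+z)^\alpha=1+\alpha g_\alpha(z)$, the set $E(N)$ is $(\alpha,\alpha)$-tame. Lemma 3.8 gives $\delta(\alpha)\le1+2C_0\alpha$ for $\alpha\le1/2$. Lemma 3.6 gives $\delta(\alpha)\le2\cdot38^{2/(1-\alpha)}$ for all $\alpha$. Together these prove the upper bound.

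For the lower bound, take a cycle of length $L=\lfloor1/(2^\alpha-1)\rfloor+2$, with unit costs and one player per edge. As $(L-1)2^\alpha>L$, the argument of Theorem 4.2 shows that the minimizer is direct. Since $L-1\le2/(2^\alpha-1)\le3/\alpha$, we get $\delta(\alpha)\ge1+\alpha/3$. This suffices for $\alpha\le0.95$.

For $\alpha>0.95$, take the complete graph on $\nu=\lfloor(3/2)^{1/(2(1-\alpha))}\rfloor$ vertices, again with unit costs and one player per edge. Here $n\le\nu^2$, so $\theta:=\alpha n^{\alpha-1}\geq 2\alpha/3>1/2$. Also $k^\alpha\ge1+\theta(k-1)$ for $1\le k\le n$.

Consider a profile in which $b\ge1$ players avoid their own edges and $q\le b$ edges are unused. Its loads sum to at least $n+b$, so its value is at least
$$(n-q)+\theta(b+q)>n .$$
The direct profile has value $n$ and is thus the unique minimizer. Hence $\delta(\alpha)\ge\nu/2=\exp(\Omega(1/(1-\alpha)))$. ∎

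The density is thus finite for every $\alpha<1$. The number of junctions, measured against the number of terminals, behaves differently.

**Theorem 5.2.** *For $\alpha\le1/(8C_0)$, every minimizer of Gilbert's objective with $\tau$ terminal vertices has at most $2\tau$ junctions. For $\log_2(3/2)<\alpha<1$ and every even $\tau\ge4$, there is a graph with $\tau$ terminal vertices whose minimizer has at least $\tau(\tau-3)$ junctions.*

*Proof.* The first claim follows as in Corollary 3.9, with $\eta=\alpha$.

For the second claim, first consider a triangle with unit costs and $d$ players between any two corners. By Lemma 2.1, each of the three groups travels together in a minimizer. If $0$, $1$, $2$ or $3$ groups go the long way, the value is $d^\alpha$ times $3$, $2\cdot2^\alpha$, $2+3^\alpha$ or $3\cdot2^\alpha$, respectively. As $2^\alpha>3/2$, the direct profile is the unique minimizer.

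Split the pairs of $\{1,\dots,\tau\}$ into perfect matchings $M_1,\dots,M_q$, where $q=\tau-1$. Take vertices $(u,j)$ for $1\le u\le\tau$ and $1\le j\le q$, and identify all vertices $(u,q)$. For $j<q$, *level $j$* consists of the spokes $(u,j)(u,j+1)$ and the rungs $(u,j)(w,j)$ with $uw\in M_j$. Each of these edges costs $\epsilon^j$.

For $uw\in M_j$, place $d_j$ players between $(u,1)$ and $(w,1)$, where $d_q=1$ and $d_j=\sum_{i>j}d_i$ for $j<q$. Let $P$ route them along spokes to $(u,j)$, across the rung if $j<q$, and back along spokes. In $P$ every vertex $(u,j)$ with $2\le j<q$ is a junction, and there are $\tau(\tau-3)$ of these.

For small $\epsilon$, a minimizer first minimizes the value of level 1, then that of level 2, and so on. Suppose that every player uses the levels below $j$ as in $P$. The players of a pair $uw\in M_i$ with $i\ge j$ must then join $(u,j)$ to $(w,j)$ within the levels $j$ and higher.

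Contract all levels above $j$. Level $j$ becomes a collection of triangles with one common corner. In each triangle, $d_j$ players must travel between any two corners. So the value of level $j$ is smallest exactly when every player uses it as in $P$. By induction, $P$ is the unique minimizer. ∎

## 6 Conclusion

We showed that minimizing the potential in an undirected network design game always yields a network of linear size, and that its heavily used part is nearly a forest. The least number of forests that always suffices lies between 3 and 650, and we expect it to be much closer to the lower end.

A second open question concerns junctions. Corollary 3.9 bounds their number linearly in the number of terminals only when every terminal pair is shared by a very large constant number of players. We do not know whether this assumption is needed. The potential is a borderline case for the construction of Theorem 5.2, because $H_2/H_1=3/2$ makes its triangle an exact tie.
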